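# Iteration Lower Bounds for EiGLasso in Sparse Kronecker-Sum Inverse Covariance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

EiGLasso estimates a sparse Kronecker-sum inverse covariance matrix by Newton's method without forming the Kronecker sum. We show that the size of the Kronecker sum nevertheless governs its worst-case number of iterations. For every fixed penalty $\gamma\in(0,1)$, we construct a standardized $p\times p$ data matrix on which EiGLasso, started at the identity and solving its subproblems exactly, needs at least a constant times $p^2$ iterations. With the exact Hessian, this holds for all positive step sizes. With each of EiGLasso's approximate Hessians, it holds for all step sizes at most one. For a Kronecker sum of $d$ graphs on $p\ge\mathrm{poly}(d)$ nodes each, the bound with the exact Hessian becomes $p^d/\mathrm{poly}(d)$, so no polynomial in the number of parameters bounds the iteration count. For fixed $d$, this matches the standard upper bound. Warm starts along the regularization path reduce the count with the exact Hessian to order $p^{d/2}$, which we show is optimal for fixed $d$ among penalty schedules in $[\gamma,1]$ with step sizes at most one.

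## 1. Introduction

A data matrix often has dependent rows as well as dependent columns. The Kronecker-sum model describes such data with a graph over $p$ features and a graph over $q$ samples, combined into a $pq\times pq$ inverse covariance matrix (Kalaitzis et al., 2013). Yoon and Kim (2021) introduced EiGLasso, which fits this model with the proximal Newton method of QUIC (Hsieh et al., 2014). By working with the eigendecompositions of the two graphs, EiGLasso avoids the large matrix in every iteration.

The convergence rates established for EiGLasso are local: quadratic with the exact Hessian and linear with an approximate one. They leave open how long it takes to get near the solution. The standard self-concordance argument gives a bound of order $pq$ iterations, compared with order $p$ for a single graph. This bound looks wasteful, since the $pq$ eigenvalues of a Kronecker sum are determined by $p+q$ numbers.

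In this paper, we show that it cannot be improved when $p=q$, whatever line search is used. We treat $d$ graphs with $p$ nodes each, where $d=2$ is the setting of EiGLasso. Table 1 summarizes the results.

| Method | Lower bound | Upper bound with Armijo steps |
|---|---|---|
| Exact Hessian | $p^d$ for all positive step sizes (Theorem 7) | $p^d$ (Theorem 10) |
| Approximate Hessian, $d=2$ | $p^2$ for all step sizes at most one (Theorem 8) | not studied |
| Exact Hessian, penalty varying in $[\gamma,1]$ | $p^{d/2}$ for all step sizes at most one (Theorem 11) | $p^{d/2}$ (Theorem 11) |

*Table 1: Order of the worst-case number of iterations needed to come within $1/4$ of the optimal objective, for fixed $d\ge2$ and $\gamma\in(0,1)$. The data are standardized, the initial matrix is the identity, and subproblems are solved exactly. The upper bounds are for subproblems without active-set restrictions.*

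Our contribution is the lower bounds, and the upper bounds adapt known arguments. The first lower bound holds even if all step sizes are optimized jointly in advance. It also holds with $p$ polynomial in $d$, which gives problems with $\mathrm{poly}(d)$ parameters that require exponentially many iterations in $d$.

All three lower bounds come from one example, in which each graph has a hub. Informally, the iterates are star graphs described by a point above a parabola, and they must travel a distance of order $\sqrt p$ along it. Only one of the $p^d$ eigenvalues of the Kronecker sum vanishes on the parabola. This eigenvalue has to account for the variance of the hub in all $p^{d-1}$ slices of the data, which keeps the iterates within about $p^{1-d}$ of the parabola. A straight step of length $\delta$ uses up $\delta^2$ of this margin, and the Newton direction restores very little of it.

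Section 2 reviews the model and earlier work. Section 3 presents the example and computes its Newton directions. Section 4 proves the iteration bounds, and Section 5 discusses open questions.

## 2. Related Work

BiGLasso (Kalaitzis et al., 2013) uses the inverse covariance matrix $\Theta\oplus\Psi=\Theta\otimes I_q+I_p\otimes\Psi$. TeraLasso (Greenewald et al., 2019) extends it to $\Omega=\Theta_1\oplus\cdots\oplus\Theta_d$, with symmetric factors of sizes $p_1,\dots,p_d$. Let $N=\prod_kp_k$, and let $S_k$ be the sample covariance along mode $k$. The estimate minimizes
$$
f_\gamma(\Omega)=\ell(\Omega)-\log|\Omega|,\qquad
\ell(\Omega)=\sum_{k=1}^d\frac N{p_k}\Big(\operatorname{tr}(S_k\Theta_k)+\gamma\|\Theta_k\|_{1,\mathrm{off}}\Big)
\tag{1}
$$
over positive definite Kronecker sums. We write $f_\gamma^*$ for the minimum. The data are *standardized* if every $S_k$ has unit diagonal. In that case,
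$$
\ell(\Omega)=\operatorname{tr}\big((S_1\otimes\cdots\otimes S_d)\Omega\big)+\gamma\|\Omega\|_{1,\mathrm{off}}.
$$

TeraLasso minimizes Eq. (1) by proximal gradient steps, and DNNLasso (Lin and Zhang, 2024) uses an alternating direction method. EiGLasso sets $W=\Omega^{-1}$ and computes the Kronecker sum $D$ that minimizes
$$
\ell(\Omega+D)-\operatorname{tr}(WD)+\tfrac12\operatorname{tr}(WDWD).
\tag{2}
$$
Yoon and Kim (2021) treat $d=2$, and we use the same subproblem for all $d$. A *run* is a sequence $\Omega^{t+1}=\Omega^t+\alpha_tD^t\succ0$ with $\alpha_t>0$, where $D^t$ solves the subproblem at $\Omega^t$ exactly.

For $d=2$, let $W_k=(\Theta+\lambda_{\Psi,k}I)^{-1}$, where $\lambda_{\Psi,k}$ is the $k$th smallest eigenvalue of $\Psi$. Then $\operatorname{tr}(W(D_\Theta\otimes I))=\sum_k\operatorname{tr}(W_kD_\Theta)$. The approximate Hessian of EiGLasso with parameter $K$ replaces $\operatorname{tr}(WDWD)$ by
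$$
\sum_{k=1}^q\operatorname{tr}\big(W_{\min(k,K)}D_\Theta W_{\min(k,K)}D_\Theta\big)
\tag{3}
$$
plus the corresponding sum for $\Psi$. With either Hessian, $D$ is unique and does not depend on how the diagonal of $\Omega$ is split among the factors.

EiGLasso also uses an active set, which freezes an off-diagonal entry if it is zero and its gradient does not exceed its penalty weight. Our lower bounds for a fixed penalty hold with or without this rule. EiGLasso starts from $\Theta=\Psi=I$. Halving the sample covariances and $\gamma$ doubles every iterate, so each of our lower bounds from $\Omega^0=I$ also gives one from that initialization.

Global bounds for Newton's method come from self-concordance. The number of damped steps is at most proportional to the initial objective gap (Nesterov and Nemirovskii, 1994), also in the presence of a non-smooth penalty (Tran-Dinh et al., 2015). For smooth functions, path-following reduces this to about the square root of the gap (Dvurechensky and Nesterov, 2024). Ivanova and Hildebrand (2022) found the step size that is best for a single iteration on a worst-case self-concordant function.

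The closest lower bounds we know concern linear programming. Powell (1993) showed that Karmarkar's algorithm can take a number of iterations proportional to the number of constraints on a discretized circle. Todd and Ye (1996) gave a polynomial lower bound for long-step primal-dual methods. Slow progress along a curved boundary, as in Powell's example, is also the mechanism here. In Eq. (1), however, the feasible region and the initial point are prescribed, and only the data can be chosen.

## 3. Star Graphs

We describe the data in Section 3.1 and reduce the subproblem to three variables in Section 3.2. We then analyze one step with the exact Hessian in Section 3.3 and with the approximate Hessian in Section 3.4.

### 3.1 Data and Constants

Fix $\gamma\in(0,1)$, $\rho\in(\gamma,\sqrt\gamma)$, and $d\ge2$. Each graph has a hub, indexed by $0$, and $m=p-1$ leaves. We set $S_1=\cdots=S_d=\Sigma$, where $\Sigma$ has unit diagonal and
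$$
\Sigma_{0i}=\rho,\qquad \Sigma_{ij}=\rho^2\qquad(1\le i\ne j\le m).
\tag{4}
$$
This is the correlation matrix of a Gaussian star model. It arises from a single observation: if $\Sigma=\sum_i\lambda_iu_iu_i^T$ is its eigendecomposition, the array $p^{(d-1)/2}\sum_i\sqrt{\lambda_i}\,u_i^{\otimes d}$ has sample covariance $\Sigma$ along every mode. For $d=2$, this is the matrix $\sqrt p\,\Sigma^{1/2}$.

We use the constants
$$
\Lambda=\frac d{\min\{\rho-\gamma,\ \gamma-\rho^2\}},\qquad
\varepsilon=\Lambda^{-C_1},\qquad B=\varepsilon\sqrt m,\qquad
c_0=(\rho-\gamma)\sqrt m,\qquad \nu=p^{1-d},
$$
and assume $p\ge\Lambda^C$. Since $\rho-\gamma<1/4$, we have $\Lambda>4d$.

In the proofs, $O(t)$ denotes a quantity of absolute value at most $d^{C'}t$, where $C'$ is an absolute constant independent of $C_1$ and $C$. Only finitely many such bounds occur. We choose the absolute constant $C_1$ so that every $O(\varepsilon)$ term is at most $1/(100\Lambda)$. We then choose the absolute constant $C$ large enough, in particular so that $B\ge1/\varepsilon$. Thus every $O(1)$ term is at most $B/100$, and
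$$
B^2\le p,\qquad c_0\ge3B.
$$

### 3.2 Reduction to Three Variables

A *star matrix* with parameters $(x,w,y)$ has hub diagonal $x$, leaf diagonals $y$, hub-leaf entries $-w/\sqrt m$, and zeros elsewhere. Let $\mathcal L$ be the $(p-2)$-dimensional space of vectors that are supported on the leaves and sum to zero. A star matrix acts as $yI$ on $\mathcal L$ and as $\begin{pmatrix}x&-w\\-w&y\end{pmatrix}$ on $\mathcal L^\perp$.

We call $\Omega$ a *star point* if all $d$ factors equal one positive definite star matrix. At a star point,
$$
\ell(\Omega)=dp^{d-1}\big(x+my-2\rho\sqrt m\,w+2\gamma\sqrt m\,|w|\big).
\tag{5}
$$
The *star direction* $(\dot x,\dot w,\dot y)$ minimizes the subproblem among directions whose factors all equal one star matrix.

Let $p^{d-1}\Gamma$ be the gradient of the smooth part of the subproblem with respect to one factor, evaluated at the star direction. By symmetry, $\Gamma$ is the same for all factors and is invariant under permutations of the leaves. Hence $\Sigma-\Gamma$ acts on $\mathcal L$ as a scalar, which we denote by $\zeta$.

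**Lemma 1.** *Consider the subproblem at a star point, with either Hessian and a penalty $\gamma'\in[\gamma,1]$.*

*(a) There is $c\in[(\rho-\gamma')\sqrt m,\,(\rho+\gamma')\sqrt m]$ such that the star direction is unchanged when $\ell$ is replaced by $dp^{d-1}(x+my-2cw)$. If $w+\dot w<0$, then $c=(\rho+\gamma')\sqrt m$.*

*(b) If $|\zeta-1|\le\gamma-\rho^2$, the star direction solves the unrestricted subproblem.*

**Proof.** For (a), use the subgradient of $|w+\dot w|$ that appears in the optimality condition for the star direction.

For (b), optimality in the three variables gives the Karush-Kuhn-Tucker conditions for all diagonal and hub-leaf entries. In particular, $\Gamma$ has zero diagonal, so it acts on $\mathcal L$ as $-\Gamma_{12}$. Since $\Sigma$ acts on $\mathcal L$ as $1-\rho^2$, we have $\Gamma_{12}=\rho^2+\zeta-1$. Thus $|\Gamma_{12}|\le\gamma'$, which is the condition for the remaining entries. ∎

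We measure progress in the coordinates
$$
\xi=x/y,\qquad b=w/y,\qquad z=(\xi,b),\qquad s=\xi-b^2.
$$
A star matrix is positive definite exactly when $y>0$ and $s>0$. We write $\Omega=y\,\Omega_z$, where $\Omega_z$ is affine in $z$. On the invariant subspace $\mathcal L^{\otimes d}$, whose codimension is at most $2d/\nu$, the matrix $\Omega_z$ equals $dI$.

**Lemma 2.** *Every star point with $0\le b\le B$ satisfies $f_\gamma(\Omega)-f_\gamma^*\ge(\rho-\gamma)^2p^d/5$.*

**Proof.** For $b\ge0$, minimizing $f_\gamma/p^d$ over $y$ gives, up to an additive constant,
$$
\Phi(z)=\log L_0-p^{-d}\log|\Omega_z/d|,\qquad L_0=m+\xi-2c_0b.
$$
All but a fraction $2d/p$ of the eigenvalues of $\Omega_z/d$ equal one, and the rest lie in $[s/(\xi+1),\ \xi+1]$.

If $b\le B\le c_0/2$, then $L_0\ge m-\frac34c_0^2$. Also $L_0\ge\xi+1$, because $c_0^2\le m/16$. Therefore
$$
\Phi(z)\ge(1-2d/p)\log\big(m-\tfrac34c_0^2\big).
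$$
At the point with $b=c_0$ and $s=1$, we have $\Phi\le\log(p-c_0^2)+(2d/p)\log p$. The difference is at least
$$
\frac{c_0^2/4-1}{m}-\frac{4d\log p}{p}\ \ge\ \frac{(\rho-\gamma)^2}{5}.\qquad∎
$$

It therefore suffices to show that $b$ takes many iterations to exceed $B$.

### 3.3 Newton Direction with Exact Hessian

Define
$$
\phi(z)=-\nu\log|\Omega_z|,\qquad V(z)=-\partial_\xi\phi(z),\qquad \|v\|_z^2=v^T\nabla^2\phi(z)\,v.
$$
Up to scale, $V$ is the variance of the hub under the current model. The next lemma separates the two terms of $\phi$ that matter from the rest.

**Lemma 3.** *Let $s_2=\xi+d-1-b^2/d$ and $\kappa=d(1-2/p)^{d-1}$, so that $s_2\ge s+1+b^2/2$ and $d/2\le\kappa\le d$.*

*(a) We have $\phi=-\nu\log s-\kappa\log s_2+\psi$, where $\psi$ is convex and its first and second partial derivatives are $O(1/p)$.*

*(b) For all $v$, we have $|\nabla\phi\cdot v|\le\sqrt{2d}\,\|v\|_z$.*

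*(c) The function $V$ is convex, $V\ge\nu/s$, and $V(1,0)=1$.*

*(d) If $V\ge1/2$, then $s=O(1)$. If also $b\ge4\sqrt d$, then $s\le4\nu$.*

**Proof.** Let $A=\begin{pmatrix}\xi&-b\\-b&1\end{pmatrix}$, with eigenvalues $0<a_-\le1\le a_+$. The eigenvalues of $\Omega_z$ are $ia_-+ja_++(d-i-j)$, with multiplicities
$$
n_{ij}=\frac{d!}{i!\,j!\,(d-i-j)!}\,(p-2)^{d-i-j}.
$$
Pairing $(i,j)$ with $(j,i)$ gives
$$
\phi=-\frac\nu2\sum_{i,j}n_{ij}\log|A_{ij}|,\qquad
A_{ij}=iA+j\big(\operatorname{tr}(A)I-A\big)+(d-i-j)I.
$$
Each $A_{ij}$ is affine in $z$ and nondecreasing in $\xi$. The term $(0,0)$ is constant. Up to constants, the terms $(d,0)$ and $(0,d)$ give $-\nu\log s$, and the terms $(1,0)$ and $(0,1)$ give $-\kappa\log s_2$. The remaining terms have total multiplicity at most $2d^2p^{d-2}$. For each of them, $A_{ij}\succeq I$ and the partial derivatives of $A_{ij}$ have norm at most $d$. This proves (a) and $V\ge\nu/s$.

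Let $\dot\Omega$ be the derivative of $\Omega_z$ along $v$, and let $X=\Omega_z^{-1/2}\dot\Omega\,\Omega_z^{-1/2}$. Then $\nabla\phi\cdot v=-\nu\operatorname{tr}X$ and $\|v\|_z^2=\nu\|X\|_F^2$. Since $X$ has rank at most $2d/\nu$, the Cauchy-Schwarz inequality gives (b).

Let $E=\partial_\xi\Omega_z\succeq0$. Then $V=\nu\operatorname{tr}(\Omega_z^{-1}E)$ is convex, because matrix inversion is operator convex. At $z=(1,0)$, we have $\Omega_z=dI$ and $\operatorname{tr}E=d/\nu$, which completes (c).

Finally, (a) gives $V\le\nu/s+d/s_2+1/8$. Since $s_2\ge s$, and $s_2\ge8d$ when $b\ge4\sqrt d$, part (d) follows. ∎

Call a star point *admissible* if $0\le b\le B$ and $V\ge1/2$. We next eliminate the scale $y$ by a projective normalization, in the manner of Karmarkar (1984). Write $\omega=d\cdot y$, $r=\dot y/y$, and $L(z)=m+\xi-2cb$, with $c$ from Lemma 1. A superscript $+$ denotes the value after a step.

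**Lemma 4.** *At an admissible point, with any penalty in $[\gamma,1]$, the star direction solves Eq. (2). Moreover, $r<1$ and $\mu:=\omega/(1-r)=1+O(\varepsilon)$. A feasible step of size $\alpha>0$ gives $z^+=z+\tau v$, where*
$$
\nabla^2\phi\;v=-\nabla\phi-\mu\nabla L,\qquad \tau=\frac{\alpha(1-r)}{1+\alpha r}>0.
\tag{6}
$$

**Proof.** By Lemma 1(a), the star direction is the Newton direction, in the variables $(x,w,y)$, of $\omega L(z)+\phi(z)-p\log y$. Put $\dot z=((\dot x,\dot w)-z\dot y)/y$. A step of size $\alpha$ gives $y^+=y(1+\alpha r)$ and $z^+=z+\alpha\dot z/(1+\alpha r)$. Expanding to second order in $\alpha$, we obtain the quadratic model
$$
\omega(rL+\nabla L\cdot\dot z)+(1-r)\nabla\phi\cdot\dot z+\tfrac12\|\dot z\|_z^2-pr+\tfrac12pr^2.
$$
Its stationarity conditions are
$$
\omega\nabla L+(1-r)\nabla\phi+\nabla^2\phi\,\dot z=0,\qquad \omega L-\nabla\phi\cdot\dot z=p(1-r).
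$$
Let $e=-(\nabla^2\phi)^{-1}\nabla\phi$, so that $\|e\|_z^2\le2d$ by Lemma 3(b). Eliminating $\dot z$ gives
$$
(p-\|e\|_z^2)(1-r)=\omega L(z-e).
\tag{7}
$$

For any vector $a=(a_1,a_2)$, put $\dot s_2=a_1-2ba_2/d$. The term $-\kappa\log s_2$ in $\phi$ gives $\|a\|_z^2\ge\dot s_2^2/s_2^2+a_2^2/s_2$. Since $s_2=O(B^2)$ and $|c|\le2\sqrt m$,
$$
|\nabla L\cdot a|=|\dot s_2+2(b/d-c)a_2|=O(\varepsilon p)\,\|a\|_z.
\tag{8}
$$
We also have $L(z)=p+O(\varepsilon p)$, and hence $L(z-e)=p+O(\varepsilon p)$. Eq. (7) now gives $r<1$ and $\mu=1+O(\varepsilon)$. Setting $v=\dot z/(1-r)$ gives Eq. (6). From Eq. (8) and Lemma 3(b), we obtain $\|v\|_z=O(\varepsilon p)$.

It remains to check Lemma 1(b). Let $\Pi$ be the projection onto $\mathcal L\otimes(\mathbb R^p)^{\otimes(d-1)}$. With $X$ as in the proof of Lemma 3,
$$
\zeta=\frac{\operatorname{tr}\big(\Pi(W-WDW)\big)}{(p-2)/\nu},\qquad
W-WDW=\frac d\mu\,\Omega_z^{-1/2}(I-X)\,\Omega_z^{-1/2}.
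$$
The subspace $\mathcal L^{\otimes d}$ contributes $(p-2)^d/\mu$ to the trace. Its orthogonal complement in the range of $\Pi$ is invariant under $\Omega_z$ and has dimension at most $2d/\nu$, and $\Omega_z\succeq I$ on it. Its contribution is therefore at most
$$
\frac d\mu\Big(2d/\nu+\sqrt{2d/\nu}\,\|X\|_F\Big)=O(\varepsilon p/\nu)
$$
in absolute value. Hence $\zeta=1+O(\varepsilon)$. ∎

Write $v=(\dot s+2bu,\,u)$ and $\delta=b^+-b=\tau u$. The next lemma limits how much the margin $s$ can recover in one step.

**Lemma 5.** *In the setting of Lemma 4, let $\theta=\nu$ if $s\le4\nu$, and $\theta=1$ otherwise.*

*(a) We have $\nabla V\cdot v=\mu-V$.*

*(b) If $c\ge3B$, then $u>0$ and $1/u=O(V/B)$.*

*(c) If $u>0$, then $s^+\le s-\delta^2+O(\theta)\,(\tau/V+\delta/B)$.*

**Proof.** Part (a) is the first row of Eq. (6). For $\chi=-\kappa\log s_2+\psi$, define coefficients by
$$
-\nabla\chi\cdot v=V_0\dot s+V_1u,\qquad v^T\nabla^2\chi\,v=P\dot s^2+2Q\dot su+Ru^2.
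$$
The term $-\kappa\log s_2$ contributes $\kappa\dot s_2/s_2$ to the first expression and $\kappa(\dot s_2^2/s_2^2+2u^2/(d\,s_2))$ to the second, where $\dot s_2=\dot s+2(1-1/d)bu$. Its contributions to all five coefficients are nonnegative and $O(1)$. The contributions of $\psi$ are $O(B^2/p)$, and its contribution to $Q$ is $O(B/p)$. Thus all five coefficients are $O(1)$, and $-Q\le O(1/B)$.

Let $h=\partial_\xi^2\phi=\nu/s^2+P$. Since $V=\nu/s+V_0$, Eq. (6) becomes
$$
h\dot s+Qu=V-\mu,\qquad Q\dot s+(2\nu/s+R)u=2\mu(c-b)+V_1.
\tag{9}
$$
Lemma 3(b) gives $V^2/h\le2d$. If $s\le4\nu$, then $V=O(\nu/s)$ and $h\ge\nu/s^2$, so $V^2/h=O(\nu)$. Because $V\ge1/2$, each of $V^2/h$, $V/h$, and $1/h$ is $O(\theta)$.

Eliminating $\dot s$ from Eq. (9) gives
$$
(2\nu/s+R-Q^2/h)\,u=2\mu(c-b)+O(1).
$$
The coefficient of $u$ is positive, as a Schur complement of a positive definite matrix, and it is $O(V)$. If $c\ge3B$, the right-hand side is at least $B$. This proves (b).

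For (c), combine the identity $s^+=s+\tau\dot s-\delta^2$ with $\dot s\le V/h-Qu/h$. ∎

### 3.4 Newton Direction with Approximate Hessian

We now take $d=2$. The scale no longer separates from the other variables, so we work with the unnormalized margin $g=x-w^2/y$.

**Lemma 6.** *Consider a star point with $0\le b\le B$ and $y\in[1/4,3/5]$, the penalty $\gamma$, and the approximate Hessian with any $K$. The star direction solves the subproblem. A feasible step with $0<\alpha\le1$ satisfies $y^+\in[1/4,3/5]$, $\delta=b^+-b>0$, and*
$$
g^+\le g\Big(1-\frac{2b\delta}{1+b^2+8g}\Big)+\lambda\delta-\frac{\delta^2}8.
\tag{10}
$$
*Here $0\le\lambda=O(1/B)$, and $\lambda=O(1/(pB))$ if $b$ exceeds an absolute constant $b_1$.*

**Proof.** The common factor has eigenvalues $a_1\le\cdots\le a_p$, with $a_2=\cdots=a_{p-1}=y$. Define
$$
y_k=y+a_k,\qquad \Delta_k=ba_k/y_k,\qquad g_k=x+a_k-w^2/y_k=g+a_k+yb\Delta_k.
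$$
Both $\Delta_k$ and $g_k$ are nondecreasing in $k$. From $g_k\ge a_k$ and $g_k\ge yb\Delta_k$, we get
$$
0\le\Delta_k\le b,\qquad \Delta_k/g_k\le4\min\{b,1/b\},\qquad \Delta_k^2/g_k\le4.
\tag{11}
$$
Let $\langle\cdot\rangle$ denote the average over $k=1,\dots,p$. Let $\langle\cdot\rangle_K$ denote the same average with $k$ replaced by $\min(k,K)$. Put
$$
G=\langle1/g_k\rangle,\qquad \hat G=\langle1/g_k\rangle_K,\qquad H=\langle1/g_k^2\rangle_K,\qquad \mathbb E[\,\cdot\,]=\langle\,\cdot\,/g_k^2\rangle_K/H.
$$
In the coordinates $\dot g=\dot x-2b\dot w+b^2\dot y$ and $U=\dot w-b\dot y$, the star direction satisfies (details in Appendix A)
$$
\dot g=Z-2U\,\mathbb E\Delta,\qquad Z:=(G-1)/H-\dot y\,\mathbb E\Delta^2,
\tag{12}
$$
$$
Q_0U+Q_1\dot y=c-b+J_1,\qquad 2Q_1U+2Q_2\dot y=2cb-b^2+J_2+m(\zeta-1),
\tag{13}
$$
$$
\zeta=\langle1/y_k\rangle-\dot y\,\langle1/y_k^2\rangle_K.
\tag{14}
$$
With $\Delta'$ an independent copy of $\Delta$ under $\mathbb E$, the coefficients are
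$$
Q_i=H\,\mathbb E\Big[(\Delta-\Delta')^2\Big(\frac{\Delta+\Delta'}2\Big)^i\Big]+\Big\langle\frac{\Delta_k^i}{y_kg_k}\Big\rangle_K,\qquad
J_i=\Big\langle\frac{\Delta_k^i}{g_k}\Big\rangle-(G-1)\,\mathbb E\Delta^i.
$$

*Bounds on the coefficients.* We have $0\le Q_{i+1}\le bQ_i$. By Eq. (11),
$$
Q_0\le2H\,\mathbb E\Delta^2+4\hat G\le12\hat G,\qquad Q_1\le H\,\mathbb E\Delta^3+16\le32.
$$
Also $G\le\hat G=H\,\mathbb E[g_k]$. For $i=1,2$, Chebyshev's sum inequality gives $\hat G\,\mathbb E\Delta^i\le\langle\Delta_k^i/g_k\rangle_K\le4$. Hence $-4\le J_i\le4+b^i$.

*The leaf diagonal.* These bounds and Eq. (13) give $|\zeta-1|=O(\varepsilon)(1+|\dot y|)$. In Eq. (14), we have
$$
\langle1/y_k\rangle=\frac1{2y}+O(1/p),\qquad \langle1/y_k^2\rangle_K\ge\frac{1-1/p}{4y^2}\ge\frac12,
$$
so $|\dot y|=O(1+|\zeta-1|)$. Together these give $\dot y=O(1)$ and $\zeta=1+O(\varepsilon)$, and Lemma 1(b) applies.

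Since $\alpha\le1$, Eq. (14) also places $y^+$ between $y$ and $3y-4y^2+O(\varepsilon)$. On $[1/4,3/5]$, the function $3y-4y^2$ takes values in $[9/25,9/16]$. Thus $y^+\in[1/4,3/5]$.

*Recovery of the margin.* Since $c\ge3B$, Eq. (13) gives $Q_0U\ge B$. Hence $U\ge B/(12\hat G)>0$. From $\hat G^2\le H$, we get $\hat GZ\le1+4|\dot y|$, so $Z\le\lambda U$ with $\lambda=O(1/B)$.

For $k\ge2$, we have $\Delta_k\ge b/2$ and $g_k\ge b^2/8$. If $b\ge b_1$ for a large enough absolute constant $b_1\ge4$, then
$$
HZ\le\frac1{pg_1}+\frac{8+16|\dot y|}{b^2}-1\le\frac1{pg_1}-\frac12.
$$
Suppose that $Z>0$, so that $1/(pg_1)>1/2$. For $K\ge2$, we then have $\hat G\le2/(pg_1)$ and $H\ge1/(pg_1^2)$. For $K=1$, we have $\hat G/H=g_1$. In both cases $\hat G/H\le2g_1$, so $\hat GZ\le2/p$. We may therefore take $\lambda=O(1/(pB))$ when $b\ge b_1$.

*The step.* Completing the square gives
$$
\delta=\alpha U/y^+,\qquad g^+=g+\alpha\dot g-y^+\delta^2.
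$$
Since $a_1\ge gy/(x+y)$, we have $\mathbb E\Delta\ge\Delta_1\ge bg/(y(1+b^2+8g))$. Eq. (12) then gives
$$
g^+\le g-\frac{y^+}y\,\frac{2bg\delta}{1+b^2+8g}+\lambda\delta-\frac{\delta^2}4.
$$
Finally, $y^+/y=1+O(\alpha)$, and $\alpha\le\delta/U\le12\delta/(gB)$ because $\hat G\le1/g$. Replacing $y^+/y$ by one therefore costs $O(\delta^2/B)\le\delta^2/8$. ∎

## 4. Convergence Analysis

We first sum the one-step inequalities to obtain the lower bounds. We then give a matching upper bound for the exact Hessian and examine the effect of warm starts. In each lower-bound proof, $T$ is the first iteration with $b_T>B$. By Lemma 2, it suffices to show that the iterates up to $T$ are star points with $b\ge0$ and that $T$, if finite, is large.

### 4.1 Lower Bounds

**Theorem 7.** *There is an absolute constant $C$ such that the following holds for the data in Eq. (4), with $d\ge2$ and $p\ge\Lambda^C$. Every run with the exact Hessian, started at a positive multiple of the identity and using any positive step sizes, satisfies*
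$$
f_\gamma(\Omega^t)-f_\gamma^*\ \ge\ \frac{(\rho-\gamma)^2}5\,p^d
\tag{15}
$$
*for all $t\le p^d/\Lambda^C$. This holds with or without the active set.*

**Proof.** We show by induction that the iterates before $T$ are admissible. The initial point has $b=0$ and $V=1$. At an admissible point, Lemma 4 shows that the next iterate is a star point. Since $c\ge c_0\ge3B$, Lemma 5(b) gives $\delta>0$ and $\tau/V=\delta/(uV)=O(\delta/B)$. By Lemma 5(c),
$$
0<s^+\le s-\delta^2+O(\theta\delta/B).
\tag{16}
$$
Since $s=O(1)$, it follows that $\delta=O(1)$.

We must check that $V^+\ge1/2$. If $\tau\le1$, convexity and Lemma 5(a) give
$$
V^+\ge(1-\tau)V+\tau\mu\ge1/2.
$$
If $\tau>1$, then $u<\delta=O(1)$, so Lemma 5(b) gives $B=O(V)$. Because $V=\nu/s+O(1)$, this forces $s\le\nu/2$. Eq. (16) then gives $s^+\le\nu/2+O(\nu/B)\le\nu$, and hence $V^+\ge\nu/s^+\ge1$. This completes the induction.

Let $t_0$ be the first iteration with $b\ge4\sqrt d$. Then $b_{t_0}=O(1)\le B/2$ and $b_T\le2B$. For $t_0\le t<T$, Lemma 3(d) gives $s_t\le4\nu$, so Eq. (16) holds with $\theta=\nu$. Summing it gives
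$$
\sum_{t=t_0}^{T-1}\delta_t^2\le4\nu+O(\nu/B)\,b_T=O(\nu).
$$
By the Cauchy-Schwarz inequality,
$$
B^2/4\le\Big(\sum_{t=t_0}^{T-1}\delta_t\Big)^2=O(T\nu).
$$
Thus $\varepsilon^2p^d=O(T)$, and $T>p^d/\Lambda^C$ for $C$ large enough.

The hub-leaf entries are active at $t=0$ because $\rho>\gamma$, and afterwards because $w>0$. Each direction is therefore supported on the active set and also solves the restricted subproblem. ∎

For fixed $\gamma$ and $\rho$, we can take $p=\lceil\Lambda^C\rceil$, which is polynomial in $d$. The problem then has at most $dp^2$ parameters, while Newton's method needs at least $p^{d-1}\ge d^{\,d-1}$ iterations.

**Theorem 8.** *Let $d=2$, and use the data in Eq. (4) with $p\ge\Lambda^C$. Every run from $\Omega^0=I$ with the approximate Hessian and step sizes in $(0,1]$ satisfies Eq. (15) for all $t\le p^2/\Lambda^C$. The parameter $K\in\{1,\dots,p\}$ may change between iterations, and the active set may be used.*

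**Proof.** The run starts at $x=y=g=1/2$ and $w=0$. By induction, Lemma 6 applies at every $t<T$. The active set has no effect, as in Theorem 7. Eq. (10) gives $g_t\le1/2+O(b_t/B)=O(1)$, and then $g^+>0$ gives $\delta=O(1)$.

Choose an absolute constant $C_2\ge1+16\max_{t<T}g_t$, and let $M=b^2+C_2$. Since $M^+=M+2b\delta+\delta^2$, we have $(1-2b\delta/M)M^+\le M+\delta^2$. Multiplying Eq. (10) by $M^+$ and using $g\le M^+/16$ gives
$$
g^+M^+\le gM+\lambda\delta M^+-\delta^2M^+/16.
$$
The steps with $b<b_1$ contribute $O(1/B)$ to $\sum\lambda\delta M^+$, and the others contribute $O(B^2/p)$. Hence $\sum_{t<T}\delta_t^2M_{t+1}=O(1)$. By the Cauchy-Schwarz inequality,
$$
B^2\le b_T^2=\sum_{t<T}\delta_t(b_t+b_{t+1})\le2\sum_{t<T}\delta_t\sqrt{M_{t+1}}=O(\sqrt T).
$$
Thus $\varepsilon^4p^2=O(T)$, and $T>p^2/\Lambda^C$ for $C$ large enough. ∎

### 4.2 Line Search and a Matching Upper Bound

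The upper bounds hold for all standardized data, all $d\ge1$, and all graph sizes. They concern the exact Hessian without the active set. The argument is the standard one for self-concordant functions (Tran-Dinh et al., 2015), and we include it for completeness.

Let $\eta=\ell(\Omega)-\ell(\Omega+D)+\operatorname{tr}(WD)$. Given $\sigma\in(0,1/2)$ and $\beta\in(0,1)$, the Armijo rule of EiGLasso selects the largest feasible $\alpha\in\{1,\beta,\beta^2,\dots\}$ that decreases the objective by at least $\sigma\alpha\eta$.

**Lemma 9.** *If $\eta\le1/4$, then $f_\gamma(\Omega)-f_\gamma^*\le1/4$. Otherwise, the Armijo step decreases $f_\gamma$ by at least $\sigma\beta/6$.*

**Proof.** Let $X=W^{1/2}DW^{1/2}$ and $\lambda=\|X\|_F$. By optimality in Eq. (2), the matrix $Z=W-WDW$ defines a subgradient of $\ell$ at $\Omega+D$. Since $\ell$ is positively homogeneous, $\ell(\Omega')\ge\operatorname{tr}(Z\Omega')$ for all Kronecker sums $\Omega'$, with equality at $\Omega+D$. Hence $\ell(\Omega+D)=N-\lambda^2$, and
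$$
\eta=\ell(\Omega)-N+\operatorname{tr}X+\lambda^2\ge\lambda^2.
$$
We use the following bound, valid for symmetric $Y$ with $\|Y\|_F<1$:
$$
-\log|I+Y|\le-\operatorname{tr}Y+\frac{\|Y\|_F^2}{2(1-\|Y\|_F)}.
$$

If $\eta\le1/4$, then $\lambda\le1/2$, so $Z\succ0$ and $f_\gamma^*\ge N+\log|Z|$. Therefore
$$
f_\gamma(\Omega)-f_\gamma^*\le\ell(\Omega)-N-\log|I-X|\le\eta.
$$

For $\alpha\le1/(1+\lambda)$, the step is feasible. The same bound and the convexity of $\ell$ show that it decreases the objective by at least $\alpha\eta/2$. The Armijo rule thus selects $\alpha\ge\beta/(1+\sqrt\eta)$. For $\eta>1/4$, this gives $\sigma\alpha\eta\ge\sigma\beta/6$. ∎

**Theorem 10.** *For standardized data and $\gamma\in(0,1]$, the Armijo run from $\Omega^0=I$ comes within $1/4$ of $f_\gamma^*$ after at most $6dN\log(1/\gamma)/(\sigma\beta)$ steps.*

**Proof.** Let $W_\gamma=\bigotimes_k\big((1-\gamma)S_k+\gamma I\big)\succeq\gamma^dI$. Correlations have absolute value at most one, so $\ell(\Omega)\ge\operatorname{tr}(W_\gamma\Omega)$. It follows that the minimum is attained and that
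$$
f_\gamma^*\ge N+\log|W_\gamma|\ge N-dN\log(1/\gamma).
$$
Since $f_\gamma(I)=N$, the result follows from Lemma 9. ∎

For fixed $d$ and $\gamma$, Theorems 7 and 10 show that the worst-case count has exact order $p^d$. The case $d=1$ of Theorem 10 shows that a graphical lasso for any one of the graphs needs at most order $p$ iterations. The additional factor $p^{d-1}$ is due to the Kronecker sum.

### 4.3 Warm Starts along the Regularization Path

Solving a sequence of problems with decreasing penalties is common practice (Mazumder and Hastie, 2012). Here it gives the square-root improvement familiar from path-following, and our example shows that it cannot give more.

**Theorem 11.** *Consider the exact Hessian without the active set, and start from $\Omega^0=I$.*

*(a) For standardized data, let $J=\lceil\sqrt{N/\gamma}\,\rceil$ and $\gamma_j=1-j(1-\gamma)/J$. For $j=1,\dots,J$, take Armijo steps on $f_{\gamma_j}$ from the previous output until $\eta\le1/4$. This solves at most $10J/(\sigma\beta)$ subproblems in total and ends within $1/4$ of $f_\gamma^*$.*

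*(b) Use the data in Eq. (4) with $d\ge2$ and $p\ge\Lambda^C$. If each iteration uses an arbitrary penalty in $[\gamma,1]$ and a step size in $(0,1]$, then Eq. (15) holds for all $t\le p^{d/2}/\Lambda^C$.*

**Proof.** For (a), write $F_j=f_{\gamma_j}$ and $F_j^*=f^*_{\gamma_j}$. Let $\Omega_j$ be the output of stage $j$. The proof of Theorem 10 shows that $\Omega_0=I$ minimizes $F_0$, so the first stage starts with gap $F_0^*-F_1^*$. The objective is affine in the penalty, so for $j\ge1$,
$$
F_{j+1}(\Omega_j)-F_{j+1}^*=2F_j(\Omega_j)-F_{j-1}(\Omega_j)-F_{j+1}^*\le\tfrac12+2F_j^*-F_{j-1}^*-F_{j+1}^*.
$$
These bounds telescope, and the initial gaps of all stages sum to at most $J/2+F_{J-1}^*-F_J^*$.

Let $\Omega^*$ minimize $f_\gamma$. Optimality under rescaling gives $\ell(\Omega^*)=N$, so $\|\Omega^*\|_{1,\mathrm{off}}\le N/\gamma$. Evaluating $F_{J-1}$ at $\Omega^*$ gives $F_{J-1}^*-F_J^*\le N/(\gamma J)\le J$. By Lemma 9, there are at most $9J/(\sigma\beta)$ steps, together with one final subproblem for each stage.

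For (b), we show by induction that the iterates up to $T$ are star points with
$$
b\ge0,\qquad \omega\in[2/3,4/3],\qquad V\ge\omega.
$$
This holds initially, and it implies admissibility before $T$. The three conditions are preserved as follows.

- Since $r=1-\omega/\mu$, the value $\omega^+$ lies between $\omega$ and $\omega(2-\omega)+O(\varepsilon)$. Hence $\omega^+\in[2/3,4/3]$. We also have $|r|\le1/2$ and $\tau\le3$.
- The ratio $V/\omega=(\nu/d)\operatorname{tr}(\Omega^{-1}E)$ is convex in $\Omega$. By Lemma 5(a), its linearization equals one at $\Omega+D$. Thus $V^+/\omega^+\ge(1-\alpha)V/\omega+\alpha\ge1$.
- Suppose that $w+\dot w<0$. Lemma 1(a) gives $c\ge3B$, so $u>0$ by Lemma 5(b). Then $w+\dot w=y\big(b(1+r)+(1-r)u\big)>0$, a contradiction. Hence $w+\dot w\ge0$ and $b^+\ge0$.

For a step that increases $b$, Lemma 5(c) gives $\delta^2\le s+O(\theta)(1+\delta/B)$. By Lemma 3(d), such a step has $\delta=O(1)$, and $\delta=O(\sqrt\nu)$ if $b\ge4\sqrt d$. Counting from the last iteration before $T$ with $b<4\sqrt d$, we obtain
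$$
B\le O(1)+O(T\sqrt\nu).
$$
Thus $\varepsilon p^{d/2}=O(T)$, and $T>p^{d/2}/\Lambda^C$ for $C$ large enough. ∎

## 5. Conclusion

For a fixed number of equally sized graphs and a fixed penalty, we showed that the worst-case number of exact Newton iterations is proportional to the size of the full Kronecker sum, whatever the step sizes. For two graphs, the same lower bound holds for all of EiGLasso's approximate Hessians with step sizes at most one. Warm starts reduce the count with the exact Hessian to its square root, and no penalty schedule in $[\gamma,1]$ with step sizes at most one improves that order.

These results concern the phase before local convergence, so they are consistent with the rates of Yoon and Kim (2021). The example has a dominant common factor and becomes increasingly ill-conditioned as $p$ grows. We have not optimized the constants, and the bounds do not predict iteration counts on typical data.

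Several questions remain. Our reduction uses the symmetry among the factors, and we have not proved a lower bound of order $pq$ when $p$ and $q$ differ. We also assume exact solutions of the subproblems, whereas implementations stop coordinate descent early. Finally, we do not know whether the approximate Hessians can require more than order $p^2$ iterations on other data.

## Appendix A. Equations for the Approximate Newton Direction

We derive Eqs. (12)–(14). Taking the Schur complement of the leaves gives
$$
\log|\Theta+a_kI|=m\log y_k+\log g_k.
$$
Hold $a_k$ fixed and move $\Theta$ along a star matrix. The first derivative of $g_k$ is $\dot g_k=\dot g+2\Delta_kU+\Delta_k^2\dot y$, and the second is $-2(U+\Delta_k\dot y)^2/y_k$. By Eq. (3) and Lemma 1(a), the subproblem for one factor, divided by $p$, is to minimize
$$
\dot g-2(c-b)U+(m+b^2-2cb)\dot y
-\Big\langle\frac{\dot g_k}{g_k}+\frac{m\dot y}{y_k}\Big\rangle
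+\frac12\Big\langle\frac{\dot g_k^2}{g_k^2}+\frac{2(U+\Delta_k\dot y)^2}{y_kg_k}+\frac{m\dot y^2}{y_k^2}\Big\rangle_K.
$$
Restricting $\Sigma-\Gamma=\langle W_k\rangle-\langle W_kD_\Theta W_k\rangle_K$ to $\mathcal L$ gives Eq. (14).

Differentiating in $\dot g$ gives $H\,\mathbb E[\dot g_k]=G-1$, which is Eq. (12). Differentiating in $U$ and $\dot y$ gives
$$
H\,\mathbb E[\Delta_k\dot g_k]+\Big\langle\frac{U+\Delta_k\dot y}{y_kg_k}\Big\rangle_K=c-b+\Big\langle\frac{\Delta_k}{g_k}\Big\rangle,
$$
$$
H\,\mathbb E[\Delta_k^2\dot g_k]+2\Big\langle\frac{\Delta_k(U+\Delta_k\dot y)}{y_kg_k}\Big\rangle_K=2cb-b^2+\Big\langle\frac{\Delta_k^2}{g_k}\Big\rangle+m(\zeta-1).
$$
By Eq. (12), for $i=1,2$,
$$
H\,\mathbb E[\Delta_k^i\dot g_k]=(G-1)\,\mathbb E\Delta^i+2UH\operatorname{Cov}(\Delta^i,\Delta)+\dot yH\operatorname{Cov}(\Delta^i,\Delta^2).
$$
Substituting this expression and using $\operatorname{Cov}(\Delta^i,\Delta^j)=\frac12\mathbb E\big[(\Delta^i-\Delta'^i)(\Delta^j-\Delta'^j)\big]$ gives Eq. (13).
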